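# Which activations admit lossless compression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganev and Walters showed that in a quiver neural network with rescaling activations, a layer that receives $k$ dimensions can be compressed losslessly to $k$ neurons. We prove a converse. Suppose that, for a single $k$, a layer that receives $k$ dimensions can always be compressed to fewer than $k(k+3)/2$ neurons. Then its activation is a rescaling with scalars in an associative algebra of dimension at most $k$, modulo a subspace of dimension independent of the width. This holds globally for continuous activations with boundedly many analytic pieces, and locally on a dense open set for all continuous activations. We find the optimal threshold for each dimension of the algebra. As a consequence, the compressed width grows either linearly, with an integer slope, or at least quadratically.

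## 1. Introduction

Many layers in current use are not pointwise: normalizations, capsules, and attention all act on a feature vector as a whole. The quiver neural networks of Ganev and Walters [GW22] accommodate such layers by allowing any map $\rho:\mathbb R^d\to\mathbb R^d$ as an activation. Their main application concerns *rescaling* activations, $\rho(v)=\lambda(v)v$ with $\lambda(v)\in\mathbb R$. For these, every network has a subnetwork with the same feedforward function whose widths are bounded in terms of the quiver and the input dimensions alone.

Ganev and Walters suggest that their algorithm may extend to other activations. We ask the opposite question: *if an activation admits lossless compression, what must it look like?*

The worst-case width of a compressed layer is governed by one function, which we call the *compression profile*. Its value $h_\rho(k)$ is the least $m$ such that every subspace of dimension at most $k$ lies in a $\rho$-invariant subspace of dimension at most $m$. The condition $h_\rho(1)=1$ says exactly that $\rho$ is rescaling. The question becomes substantial once we allow some overhead, for instance $h_\rho(100)\le 5000$.

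One source of examples is to let the factor $\lambda(v)$ range over a finite-dimensional algebra of matrices. Group normalization and the token mixing in self-attention are of this kind. We prove that below a quadratic threshold there are no other examples, apart from a bounded number of unconstrained coordinates. The hypothesis mentions no symmetry and no linear operators, and the algebra is recovered from it without differentiating $\rho$.

Our contributions are:

1. A formula for the worst-case compressed widths of a quiver neural network with arbitrary activations.
2. A structure theorem: if $h_\rho(k)<(a+1)k-\binom a2$ for some $k\ge a$, then $\rho$ is a rescaling over an algebra of dimension at most $a$ (Theorem 5.1).
3. A gap theorem separating linear from quadratic compression, which identifies the slope in the linear case with the dimension of the algebra.
4. Examples showing that every threshold is optimal.

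**Terminology.** *Lossless compression* means passing to a subnetwork, as all three compression algorithms of [GW22] do. Some restriction of this kind is needed, since otherwise a whole network could be hidden inside one new activation. Subspaces are linear, and algebras are associative and contain the identity. For a space $\mathcal N$ of maps we write $\mathcal Nx=\{Ax:A\in\mathcal N\}$, and $\mathcal NU$ for the span of the $\mathcal Nx$ with $x\in U$.

## 2. Related work

**Model compression.** Lossless QR compression was introduced for radial networks in [GLW21] and extended to rescaling activations on quivers in [GW22]. Bird [Bi26] uses the same radial activations for function-preserving sparsification. Wang, Wang, and Ziyin [WWZ26] obtain approximate, width-independent compression for analytic pointwise activations. These works give sufficient conditions for compression, while our main result is a necessary one.

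**Maps that take planes to planes.** Continuous maps taking lines to lines were described by Möbius. Timorin [Ti11], and then Petrushchenko and Timorin [PT14], classified sufficiently smooth maps from a planar domain to three-space that take lines to plane curves. The closest result to ours is the hyperplane restriction theorem of Gao and Ng [GN21]. For a holomorphic map taking $\ell$-planes to $\ell'$-planes, it bounds the span of the image of every larger plane. Our Corollary 5.3 treats the real case, assumes only continuity, and gives a normal form for the map. It has content only in high dimension, so it does not subsume these results.

**Linear algebra and growth.** For linear $\rho$, our question is answered by Kaplansky's theorem that an operator with cyclic subspaces of bounded dimension satisfies a polynomial equation of bounded degree [Ka54]. Lemma A.1 is a standard argument from the theory of spaces of bounded rank and locally linearly dependent operators [Fl62, BS99, SP13]. Our count of words is modeled on the use of standard monomials in Bergman's gap theorem [KL00]. The threshold of Corollary 5.3 is the number in Freiman's dimension lemma for sumsets [TV06], and the use of second differences in Appendix B is familiar from additive combinatorics.

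## 3. The compression profile

### 3.1. Subnetworks

We recall the setting of [GW22]. Let $\mathscr Q$ be a neural quiver; all we use is that it is a finite acyclic directed graph. Write $s(e)$ and $t(e)$ for the source and target of an edge. A $\mathscr Q$-neural network $(\mathbf d,\mathbf W,\boldsymbol\rho)$ has a width $d_i$ at each vertex, a matrix $W_e\in\mathbb R^{d_{t(e)}\times d_{s(e)}}$ on each edge, and an activation $\rho_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$ at each non-source vertex. The sources carry the inputs and the bias. The other features are
$$F_i=\rho_i\Big(\sum_{t(e)=i}W_eF_{s(e)}\Big).$$

A *source-framed subnetwork* is a network $(\mathbf d',\mathbf W',\boldsymbol\rho')$ with injective linear maps $\alpha_i:\mathbb R^{d_i'}\to\mathbb R^{d_i}$, equal to the identity at sources, such that
$$W_e\,\alpha_{s(e)}=\alpha_{t(e)}W_e',\qquad \rho_i\circ\alpha_i=\alpha_i\circ\rho_i'.$$
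By induction $F_i=\alpha_iF_i'$ at every vertex, so the subnetwork computes the same outputs.

### 3.2. The profile

Let $V=\mathbb R^d$ and let $\rho:V\to V$ be any map. A subspace $H$ is *invariant* if $\rho(H)\subseteq H$. The *hull* $H_\rho(U)$ of a subspace $U$ is the intersection of the invariant subspaces containing it. The *compression profile* is
$$h_\rho(k)=\max\{\dim H_\rho(U):\dim U\le k\}.$$

**Proposition 3.1.** *Fix $\mathscr Q$, $\mathbf d$, and $\boldsymbol\rho$. Set $m_i=d_i$ at sources, and*
$$m_i=h_{\rho_i}\Big(\sum_{t(e)=i}m_{s(e)}\Big)$$
*at the other vertices. For all weights there is a source-framed subnetwork with widths at most $m_i$. For some weights, every source-framed subnetwork has widths at least $m_i$.*

*Proof.* Up to a choice of bases, a source-framed subnetwork is a family of subspaces $H_i$, full at sources and invariant elsewhere, with $W_eH_{s(e)}\subseteq H_{t(e)}$. The smallest such family is given recursively by $H_i=H_{\rho_i}\big(\sum_{t(e)=i}W_eH_{s(e)}\big)$, so $\dim H_i\le m_i$. To obtain equality, proceed in topological order, choosing the incoming weights at $i$ so that $\sum W_eH_{s(e)}$ attains the maximum defining $m_i$. ∎

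For rescaling activations $h_\rho(k)=\min(k,d)$, and at hidden vertices $m_i$ is the reduced dimension vector of [GW22].

## 4. Rescaling over an algebra and model compression

### 4.1. Rescaling over an algebra

We say that $\rho$ is a *rescaling of type $(a,c)$ on a set $\Omega\subseteq V$* if there are a subspace $C\subseteq V$ with $\dim C\le c$, an algebra $\mathcal A\subseteq\operatorname{End}(V/C)$ with $\dim\mathcal A\le a$, and a function $\lambda:\Omega\to\mathcal A$ such that
$$\overline{\rho(v)}=\lambda(v)\,\bar v\qquad\text{for all }v\in\Omega.$$
Here bars denote classes modulo $C$. If $\Omega$ is not mentioned, it is $V$. Examples include:

1. The rescaling activations of [GW22], which are exactly those of type $(1,0)$.
2. Layer normalization without its learned affine part, of type $(1,1)$. Here $C$ is spanned by $(1,\dots,1)$.
3. Squashing of $g$ capsules, of type $(g,0)$, and group normalization with $g$ groups, of type $(g,g)$. The algebra acts by one scalar on each block.
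4. The attention map $X\mapsto\operatorname{softmax}(XBX^\top)X$ on $V=\mathbb R^{T\times n}$, of type $(T^2,0)$ for every $n$. The algebra consists of the $T\times T$ matrices.

### 4.2. Model compression

**Proposition 4.1.** *If $\rho$ is a rescaling of type $(a,c)$, then $h_\rho(n)\le an+c$ for all $n$.*

*Proof.* The preimage in $V$ of $\mathcal A\bar U$ is invariant, contains $U$, and has dimension at most $a\dim U+c$. ∎

This gives a direct extension of QR compression. At each hidden vertex, multiply the merged incoming weight matrix by lifts of a basis of $\mathcal A$, append a basis of $C$, and restrict the layer to the span of the resulting columns.

## 5. The converse

Proofs of the results in this section appear in Appendix C.

### 5.1. The structure theorem

For $1\le a\le k$, set
$$\theta(a,k)=(a+1)k-\binom a2=\sum_{j=1}^k\min(j+1,a+1).$$
These thresholds increase from $\theta(1,k)=2k$ to $\theta(k,k)=k(k+3)/2$.

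We say that $\rho$ has *$M$ analytic pieces* if it is real analytic on each of $M$ connected open sets whose union is dense. For $d\ge2$, the squashing function has one piece and Step-ReLU has two.

**Theorem 5.1.** *Let $\rho:\mathbb R^d\to\mathbb R^d$, and suppose that $h_\rho(k)<\theta(a,k)$ for some $1\le a\le k$.*

1. *Suppose $\rho$ is continuous on an open set $\Omega$. Then there is a collection of open subsets of $\Omega$, with union dense in $\Omega$, such that $\rho$ is a rescaling of type $(a,\,400Mk^9)$ on the union of any $M$ of them.*
2. *Suppose $\rho$ has $M$ analytic pieces. Then $\rho$ is a rescaling of type $(a,\,400Mk^9)$ on the set of all its points of continuity.*

No bound depends on $d$. The case $a=1$ says that an overhead factor below two, at a single $k$, forces an ordinary rescaling activation modulo boundedly many coordinates.

We briefly describe the proof. The $k(k+3)/2$ vectors $y_i$ and $\rho(y_i+y_j)$ lie in the hull of $y_1,\dots,y_k$, so they are linearly dependent. Freezing all but two of the $y_i$ places $\rho(x+y)$ in the sum of a small space depending on $x$ and a small space depending on $y$. We show that this forces $\rho$ to be, locally and modulo a fixed subspace, a combination of a few linear operators with variable coefficients. These operators nearly preserve every invariant subspace through suitable base points, and hence so do their products. If too many products were independent modulo operators of low rank, then each new generator would enlarge the hull by $\min(j+1,a+1)$ dimensions, for a total of $\theta(a,k)$.

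### 5.2. The gap

In practice an activation is a family of maps, one for each width.

**Corollary 5.2.** *Let $\mathcal R$ be a family of continuous activations of unbounded dimension, each with at most $M$ analytic pieces. Let $h=\sup_{\rho\in\mathcal R}h_\rho$. Exactly one of the following holds.*

1. *$h(n)\ge n(n+3)/2$ for all $n\ge1$.*
2. *All members of $\mathcal R$ are rescalings of a common type $(a,c)$. If $a$ is the least integer for which such a $c$ exists, then*
$$an-\binom{a-1}2\le h(n)\le an+c\qquad\text{for all }n\ge a.$$

For example, no such family compresses $n$ incoming dimensions to a worst-case width asymptotic to $\frac32n$, $n\log n$, or $n^{3/2}$.

### 5.3. Maps with low-dimensional features

One may ask only that the features span a small space, without requiring invariance. The algebra then disappears, but the linear operators remain.

**Corollary 5.3.** *Let $\Omega\subseteq\mathbb R^d$ be open, let $f:\Omega\to\mathbb R^{d'}$ be continuous, and let $0\le r<k$. Suppose that*
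$$\dim\operatorname{span}f(U\cap\Omega)<(r+1)k-\binom{r+1}2$$
*whenever $\dim U\le k$. Then near each point of a dense open subset of $\Omega$ we have*
$$f(x)\in\operatorname{span}(T_1x,\dots,T_rx)+C$$
*for fixed linear maps $T_j$ and a fixed subspace $C$ of dimension at most $401k^9$.*

## 6. Examples

In the first three examples $\rho(x,y)=(0,f(x))$. For such a map the hull of $U$ is $U+\operatorname{span}\rho(U)$, because adding $\rho(U)$ does not change the projection to the first factor.

**Every threshold is optimal.** Let $N\ge k\ge a$, and define $\rho(x,y)=(0,x_1x,\dots,x_ax)$ on $\mathbb R^N\oplus(\mathbb R^N)^a$. Suppose the projection of $U$ to $\mathbb R^N$ has dimension $p$, and the forms $x_1,\dots,x_a$ span $b$ dimensions on it. Then $\dim\operatorname{span}\rho(U)$ is the number of independent quadratic forms $x_ix_j$ with $i\le a$ on that projection, which is $bp-\binom b2$. Hence $h_\rho(k)\le\theta(a,k)$.

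Suppose $\rho$ has type $(a,c)$ on a nonempty open set $O$. Choose $U$ meeting $O$ and projecting isomorphically onto $\mathbb R^N$. Since $\rho$ is polynomial, $\rho(U\cap O)$ and $\rho(U)$ have the same span. So the hull of $U$ lies in the preimage of $\mathcal A\bar U$, which gives $(a+1)N-\binom a2\le aN+c$. Thus $c\ge N-\binom a2$ is unbounded, and Theorem 5.1 fails if $<$ is replaced by $\le$.

**The quadratic bound is attained.** The map $\rho(x,Y)=(0,xx^\top)$ on $\mathbb R^N\oplus\mathbb R^{N\times N}$ has $h_\rho(n)=n(n+3)/2$ for all $n\le N$.

**The linear dependence on $M$ is necessary.** Choose $M\ge3$ disjoint closed balls in $\mathbb R^3$, with centers $p_j$ and radius $\epsilon$, such that no plane through the origin meets three of them. On $\mathbb R^3\oplus\mathbb R^M$, set
$$\rho(x,y)=\Big(0,\ \sum_j\max(0,\epsilon^2-|x-p_j|^2)\,e_j\Big).$$
This map is continuous with $M+1$ analytic pieces. It has $h_\rho(2)\le4<\theta(2,2)$, while $h_\rho(3)=M+3$. By Proposition 4.1, type $(2,c)$ requires $c\ge M-3$. Smooth bumps behave in the same way, so part (1) of the theorem cannot be made global even for $C^\infty$ activations.

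**A bound above the threshold need not propagate.** This example is in the spirit of Golod's algebras [Go66]. Let $X=\mathbb R^{k+1}$ and $N_j=\Lambda^{j\bmod(k+1)}X$ for $0\le j\le L$. Let $x\in X$ map $N_j$ to $N_{j+1}$ by the wedge product, identifying $\Lambda^{k+1}X$ with $\Lambda^0X$, and let it map $N_L$ to zero. Define $\rho(x,n)=(0,x\cdot n)$ on $X\oplus\bigoplus_jN_j$.

If $\dim U\le k$, let $P$ and $U'$ be its two projections. Any product of $2k+1$ elements of $P$ acts as zero: after at most $k$ steps it reaches a copy of $\Lambda^0X$ (or zero), and it then wedges $k+1$ vectors of $P$. So $P\oplus\sum_{j\le2k}P^jU'$ is invariant, and $h_\rho(k)$ is bounded independently of $L$.

Now let $U=\{(x,x_1\mathbf 1):x\in X\}$, where $\mathbf 1\in N_0$. Its hull contains $\operatorname{span}\rho(U)=N_1$. Since $\rho(u+(0,n))-\rho(u)=(0,x\cdot n)$ for $u=(x,x_1\mathbf 1)$, the hull contains $N_2,\dots,N_L$ as well. Hence $h_\rho(k+1)\ge L$.

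## 7. Conclusions and future work

Below an explicit quadratic threshold, lossless compression has a single explanation: the activation rescales its input by elements of a small algebra. The dimension of this algebra is the asymptotic cost, in neurons, of each incoming dimension.

Several questions remain. First, the thresholds and the dependence on $M$ are optimal, but we have not optimized the factor $k^9$, and the theorem says nothing when $d\le400Mk^9$. Second, the last example shows that a classification above the threshold must take a different form. Third, our arguments use exact ranks. A version for approximate compression would be closer to practice.

## Appendix A. Linear algebra

All spaces in the appendices are real and finite-dimensional.

**Lemma A.1.** *Let $\mathcal N$ be a vector space of affine maps $V\to V'$. The points $x$ that maximize $\dim\mathcal Nx$ form a dense open set. At such a point, every $A\in\mathcal N$ with $Ax=0$ takes all its values in $\mathcal Nx$.*

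*Proof.* The first claim holds because minors are polynomials in $x$. For the second, choose $A_1,\dots,A_q\in\mathcal N$ such that the $A_ix$ form a basis of $\mathcal Nx$. Given $v\in V$, put $x_t=x+t(v-x)$, so that $Ax_t=tAv$. For small $t\neq0$ the $A_ix_t$ are independent, so by maximality they span $\mathcal Nx_t$. Hence $Av\wedge A_1x_t\wedge\dots\wedge A_qx_t=0$. Now let $t\to0$. ∎

Applying the lemma to maps $V\to V/D$ gives the following form.

**Corollary A.2.** *Let $\mathcal N\subseteq\operatorname{End}(V)$ and $D\subseteq V$ be subspaces. For $x$ in a dense open set, every $T\in\mathcal N$ with $Tx\in D$ satisfies $TV\subseteq\mathcal Nx+D$. In particular, $\operatorname{rank}T\le\dim\mathcal N+\dim D$.*

**Lemma A.3.** *Given finitely many continuous vector-valued functions on a nonempty open set, there is a nonempty open subset on which every subfamily has constant rank. If one function lies in the span of a subfamily at one point of this subset, then throughout the subset it is a combination of that subfamily with continuous coefficients.*

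*Proof.* The set on which a subfamily has maximal rank is open. Restrict to this set for each subfamily in turn. For the second claim, extract from the subfamily a basis of its span at the given point. By constancy of ranks, these functions remain independent and their span still contains the given function. The coefficients are obtained by inverting their Gram matrix. ∎

## Appendix B. Local structure

In this appendix we extract linear operators from a continuous activation with a small profile.

### B.1. Separating variables

**Lemma B.1.** *Let $g(\xi,\eta,\zeta,\omega)$ be a continuous vector-valued function on a nonempty open set; the variables $\zeta$ and $\omega$ may be absent. Suppose that the values of $g$ with $(\xi,\zeta)$ fixed always span at most $K$ dimensions, and likewise with $(\eta,\zeta)$ fixed. Then, on some nonempty open subset, the values with $\zeta$ fixed span at most $K^2$ dimensions.*

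*Proof.* We may assume that the domain is a product. Choose $(\xi_0,\zeta_0)$ for which the span has the largest dimension, say $q\le K$, and choose a basis $g(\xi_0,\eta_i,\zeta_0,\omega_i)$, $i\le q$. For $(\xi,\zeta)$ near $(\xi_0,\zeta_0)$ the vectors $g(\xi,\eta_i,\zeta,\omega_i)$ remain independent, so they span all values at $(\xi,\zeta)$. The $i$-th of them lies in the span of the values at $(\eta_i,\zeta)$, which has dimension at most $K$ and depends only on $i$ and $\zeta$. ∎

**Proposition B.2.** *Let $X,Y\subseteq V$ be nonempty open sets, and suppose that $f:X+Y\to V'$ satisfies*
$$f(x+y)=\alpha(x,y)+\beta(x,y),\qquad \alpha(x,y)\in F(x),\quad\beta(x,y)\in G(y),$$
*where $\alpha,\beta$ are continuous on $X\times Y$ and $F(x),G(y)$ are subspaces of dimension at most $K$. Then, on some nonempty open subset of $X+Y$,*
$$f(z)\in\mathcal Lz+C,$$
*where $\mathcal L$ is a space of linear maps with $\dim\mathcal L\le K$, and $\dim C\le64K^4+3K$.*

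*Proof.* Consider the difference
$$\delta(x,y,u)=\alpha(x+u,y-u)-\alpha(x,y)=\beta(x,y)-\beta(x+u,y-u).$$
It lies in $F(x)+F(x+u)$ and also in $G(y)+G(y-u)$. Lemma B.1, with $\zeta=u$, gives:

$(*)$ Every nonempty open subset of the domain of $\delta$ contains a nonempty open set on which the values of $\delta$ with $u$ fixed span at most $4K^2$ dimensions.

The second difference
$$\sigma(x,y,u,u')=\alpha(x+u+u',y-u-u')-\alpha(x+u,y-u)-\alpha(x+u',y-u')+\alpha(x,y)$$
is defined on a nonempty open set, and it can be written in two ways:
$$\sigma=\delta(x+u',y-u',u)-\delta(x,y,u)=\delta(x+u,y-u,u')-\delta(x,y,u').$$
Each of the four arguments of $\delta$ is a surjective linear, hence open, function of $(x,y,u,u')$. We can therefore apply $(*)$ four times in succession. This yields a nonempty open set on which the values of $\sigma$ with $u$ fixed span at most $8K^2$ dimensions, and likewise with $u'$ fixed. Apply Lemma B.1 again, with $\xi=u$, $\eta=u'$, and $\omega=(x,y)$. We obtain a product of open balls $X_1\times Y_1\times B\times B'$ on which $\sigma$ takes values in a fixed subspace $C_1$ with $\dim C_1\le64K^4$.

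From now on we work modulo $C_1$. Fix $x_1\in X_1$. For $y\in Y_1$, the continuous function $\phi(u)=\alpha(x_1+u,y-u)$ satisfies
$$\phi(u+u')=\phi(u)+\phi(u')-\phi(0)\qquad\text{on }B\times B'.$$
This is Pexider's equation, and it forces $\phi$ to be affine on $B$. Indeed, applying $\partial_{u_i}-\partial_{u_i'}$ in the sense of distributions gives $(\partial_i\phi)(u)=(\partial_i\phi)(u')$ on $B\times B'$, so $\partial_i\phi$ is constant on $B$.

Thus, for each $z\in Z:=x_1+Y_1$, there is an affine map $A_z:V\to V'/C_1$ with
$$\alpha(x,z-x)=A_zx\qquad\text{for all }x\in X_2:=x_1+B.$$
Let $\mathcal N$ be the span of the $A_z$. For $x\in X_2$, the space $\mathcal Nx$ lies in the image of $F(x)$. By Lemma A.1, some $x_2\in X_2$ maximizes $\dim\mathcal Nx$ over all of $V$, so this maximum is at most $K$.

Fix $z_1\in Z$ and put $y_2=z_1-x_2$. For $z$ near $z_1$ we have $z-y_2\in X_2$, and so
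$$f(z)=A_z(z-y_2)+\beta(z-y_2,y_2)=A_z^{\rm lin}z+A_z(-y_2)+\beta(z-y_2,y_2),$$
where $A^{\rm lin}$ denotes the linear part of $A$. Let $C\subseteq V'$ be the preimage of $\mathcal Nx_2+\mathcal N(-y_2)+G(y_2)$. It has dimension at most $64K^4+3K$ and absorbs the last two terms.

The maps in $\mathcal N$ that vanish at $x_2$ form a subspace of codimension at most $K$. By Lemma A.1, they take values in $\mathcal Nx_2$, and hence so do their linear parts. Choose a basis of a complement of this subspace, and let $\mathcal L$ be spanned by lifts of the linear parts of the basis elements. ∎

### B.2. Charts

Fix $k$ and $\rho:V\to V$. A *chart* consists of a nonempty open set $O\subseteq V$, a subspace $\mathcal L\subseteq\operatorname{End}(V)$ with $\dim\mathcal L\le k$, a subspace $C\subseteq V$ with $\dim C\le68k^4$, and a continuous function $\lambda:O\to\mathcal L$, such that
$$\rho(v)-\lambda(v)v\in C\qquad\text{for all }v\in O.$$

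**Proposition B.3.** *If $h_\rho(k)<k(k+3)/2$, then every nonempty open set on which $\rho$ is continuous contains a chart.*

*Proof.* We may assume that the open set is a ball $\Omega$. We may also assume $d\ge k$, since otherwise $C=V$ works. For $y_1,\dots,y_k\in\frac12\Omega$, list first the vectors $y_i$, then the $\rho(2y_i)$, and then the $\rho(y_i+y_j)$ with $i<j$. These $k(k+3)/2$ vectors lie in the hull of $\operatorname{span}(y_1,\dots,y_k)$, so they are dependent. By Lemma A.3, on some product of balls one fixed member of the list is a continuous combination of its predecessors. It is not one of the $y_i$, since these are generically independent.

Suppose the member is $\rho(2y_i)$. Fixing the other variables gives $\rho(v)\in\mathbb Rv+C$ on an open set, with $\dim C\le2k$.

Suppose instead that it is $\rho(y_i+y_j)$ with $i<j$, and fix the variables other than $y_i$ and $y_j$. Among the other members of the list, $k$ depend only on $y_i$, another $k$ depend only on $y_j$, and the rest span a fixed subspace $C_0$ with $\dim C_0\le k^2$. Proposition B.2 applies to $\rho$ modulo $C_0$, with $K=k$. It gives $\rho(v)\in\mathcal Lv+C$ on an open set, with $\dim\mathcal L\le k$ and $\dim C\le64k^4+3k+k^2\le68k^4$.

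In both cases, Lemma A.3 provides a continuous $\lambda$ on a smaller open set. ∎

The next lemma replaces the derivative of $\rho$.

**Lemma B.4.** *Let $(O,\mathcal L,C,\lambda)$ be a chart, and let $H$ be an invariant subspace containing a point $x\in O$. Then $\lambda(x)H\subseteq H+C+\mathcal Lx$.*

*Proof.* For $v\in H$ and small $t\ne0$,
$$t\,\lambda(x+tv)v\in\rho(x+tv)-\lambda(x+tv)x+C\subseteq H+C+\mathcal Lx.$$
Divide by $t$ and let $t\to0$. ∎

## Appendix C. Proofs of the main results

In Sections C.1–C.3 we assume that $h_\rho(k)<\theta(a,k)$, and we set $R=150k^6$. If $d\le R$, then Theorem 5.1 holds with $C=V$, so we assume $d>R$.

Call a finite list of operators *free* if every nontrivial linear combination of them has rank greater than $R$. The list $(\mathrm{Id})$ is free. Freeness is an open condition on lists of a given length, because the operators of rank at most $R$ form a closed set and the unit sphere of coefficients is compact.

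We will choose points $x_1,x_2,\dots$ in $V$. Write $H_j$ for the hull of $\operatorname{span}(x_1,\dots,x_j)$, and set $H_0=0$. For $j\le k$ we have $\dim H_j<\theta(a,k)\le2k^2$.

### C.1. Operators common to all charts

For $j=1,2,\dots$, up to at most $k$, we choose a chart $(O_j,\mathcal L_j,C_j,\lambda_j)$ and a point $x_j\in O_j$. Writing $T_j=\lambda_j(x_j)$, we require that
$$(\mathrm{Id},T_1,\dots,T_j)\text{ is free}\qquad\text{and}\qquad\dim H_j\ge\dim H_{j-1}+j+1.\tag{C.1}$$
Set $J_j=\sum_{i\le j}(C_i+\mathcal L_ix_i)$, so that $\dim J_j\le69k^4j$.

Suppose the first $j-1$ choices have been made. If no chart has a point $x$ for which $(\mathrm{Id},T_1,\dots,T_{j-1},\lambda(x))$ is free, we stop. Otherwise, take such a chart as the $j$-th one. The points $x\in O_j$ with this property form a nonempty open set. Choose $x_j$ among them so that Corollary A.2 holds at $x_j$ for
$$\mathcal N=\operatorname{span}(\mathrm{Id},T_1,\dots,T_{j-1})+\mathcal L_j,\qquad D=H_{j-1}+J_{j-1}+C_j.$$
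We have $\dim\mathcal N+\dim D\le2k+2k^2+69k^5\le R$. By freeness, the vectors $x_j,T_1x_j,\dots,T_jx_j$ are therefore independent modulo $D$.

All of these vectors lie in $H_j+D$. For $T_ix_j$ with $i<j$ this follows from Lemma B.4, and for the last one it follows from $T_jx_j\in\rho(x_j)+C_j$. Since $H_{j-1}\subseteq H_j\cap D$, we obtain (C.1).

Completing $k$ steps would give $\dim H_k\ge k(k+3)/2\ge\theta(a,k)$, which is impossible. So the process stops after $r<k$ steps. Set
$$\mathcal M=\operatorname{span}(\mathrm{Id},T_1,\dots,T_r),\qquad J=J_r.$$
By the stopping condition, in any chart $(O,\mathcal L,C,\lambda)$ each value of $\lambda$ differs from an element of $\mathcal M$ by an operator of rank at most $R$. The span of $\lambda(O)$ is generated by at most $k$ such values. Adding the images of the corresponding differences to $C$ gives a subspace $D_O$ with
$$\rho(v)\in\mathcal Mv+D_O\quad\text{for }v\in O,\qquad\dim D_O\le68k^4+kR\le218k^7.\tag{C.2}$$

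### C.2. The algebra

Consider words in the letters $T_1,\dots,T_r$. Each word represents an operator, and the empty word represents $\mathrm{Id}$. A set of words is *prefix-closed* if it contains $w$ whenever it contains some $wT_i$.

**Lemma C.1.** *A free prefix-closed set of words has at most $a$ elements.*

*Proof.* Suppose not. By deleting longest words, we obtain such a set $S$ with exactly $a+1$ elements. Let $\mathcal S$ be its span. If $H\supseteq H_r$ is invariant, then $T_iH\subseteq H+J$ by Lemma B.4, so $wT_iH\subseteq wH+wJ$. Induction on the length of words gives
$$\mathcal SH\subseteq H+\mathcal SJ.$$

For $j=r+1,\dots,k$ in turn, choose $x_j$ so that Corollary A.2 holds at $x_j$ for $\mathcal N=\mathcal S$ and $D=H_{j-1}+\mathcal SJ$. Here
$$\dim\mathcal N+\dim D\le2k+2k^2+138k^6\le R.$$
So the $a+1$ vectors $wx_j$ with $w\in S$ are independent modulo $D$. They lie in $H_j+D$, which gives $\dim H_j\ge\dim H_{j-1}+a+1$. Together with (C.1), this yields
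$$\dim H_k\ge\sum_{j=1}^k\min(j+1,a+1)=\theta(a,k),$$
a contradiction. ∎

**Lemma C.2.** *If $\rho(v)\in\mathcal Mv+D$ for all $v$ in a set $\Omega$, where $D$ is a fixed subspace, then $\rho$ is a rescaling of type $(a,\ k\dim D+150k^9)$ on $\Omega$.*

*Proof.* Let $S$ be a maximal free prefix-closed set, and let $\mathcal S$ be its span. Then $\mathrm{Id}\in\mathcal S$ and $\dim\mathcal S\le a$. By maximality, for $w\in S$ and $i\le r$, the operator $wT_i$ differs from an element of $\mathcal S$ by an operator of rank at most $R$. Let $P$ be the sum of the images of these differences, so that $\dim P\le k^2R$.

The space $\mathcal S+\operatorname{Hom}(V,P)$ contains $\mathrm{Id}$ and is stable under right multiplication by each $T_i$. It therefore contains the algebra $\mathcal B$ generated by the $T_i$.

Put $C=\mathcal B(D+P)$. This subspace is $\mathcal B$-stable and contains $D+P$. It lies in $\mathcal S(D+P)+P=\mathcal S(D+P)$, so $\dim C\le k(\dim D+k^2R)$. Let $\mathcal A$ be the image of $\mathcal B$ in $\operatorname{End}(V/C)$. As a map $V\to V/C$, each element of $\mathcal B$ agrees with an element of $\mathcal S$, so $\dim\mathcal A\le a$. Finally, $\mathcal M\subseteq\mathcal B$ and $D\subseteq C$ give $\overline{\rho(v)}\in\mathcal A\bar v$ on $\Omega$. ∎

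### C.3. Proof of Theorem 5.1

For part (1), take the collection of all charts contained in $\Omega$. Its union is dense by Proposition B.3. Given $M$ charts, let $D$ be the sum of their subspaces $D_O$ from (C.2), and apply Lemma C.2. This gives type $(a,368Mk^9)$.

For part (2), choose one chart $O$ in each analytic piece, and let $q=\max_{v\in V}\dim(\mathcal Mv+D_O)$. Form the matrix whose columns are $\rho(v),v,T_1v,\dots,T_rv$ and a basis of $D_O$. By (C.2), its minors of size $q+1$ vanish on $O$. They are analytic, so they vanish on the whole piece. Hence $\rho(v)\in\mathcal Mv+D_O$ at every point of the piece where the maximum $q$ is attained. Summing over the pieces, we obtain a dense open set $\Omega'\subseteq V$ and a subspace $D$ with
$$\rho(v)\in\mathcal Mv+D\quad\text{for }v\in\Omega',\qquad\dim D\le218Mk^7.$$

We now enlarge $D$. As long as some $T\in\mathcal M$ induces a nonzero map $V\to V/D$ of rank at most $3k$, replace $D$ by $D+TV$. Each replacement lowers the dimension of the image of $\mathcal M$ in $\operatorname{Hom}(V,V/D)$. Since $\dim\mathcal M\le k$, this adds at most $3k^2$ dimensions in total.

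Let $v$ be any point of continuity of $\rho$. By the Baire category theorem, the set
$$\Gamma=\{u\in V:v+u/n\in\Omega'\text{ for all integers }n\ge1\}$$
is dense. For $u\in\Gamma$ we have $\rho(v+u/n)\in\mathcal Mv+\mathcal Mu+D$. Letting $n\to\infty$ gives
$$\rho(v)\in\mathcal Mv+\mathcal Mu+D\qquad\text{for all }u\in\Gamma.\tag{C.3}$$
Fix $u\in\Gamma$ and set $D'=\mathcal Mv+\mathcal Mu+D$. Choose $u'\in\Gamma$ at which Corollary A.2 holds for $\mathcal M$ and $D'$. By (C.3) for $u'$, there is $T\in\mathcal M$ with $\rho(v)\in\mathcal Mv+Tu'+D$. By (C.3) for $u$, this forces $Tu'\in D'$. Hence $TV\subseteq\mathcal Mu'+D'$, so $T$ has rank at most $3k$ modulo $D$. The choice of $D$ now gives $TV\subseteq D$.

Thus $\rho(v)\in\mathcal Mv+D$ at every point of continuity, and Lemma C.2 gives type $(a,371Mk^9)$. ∎

### C.4. Proof of Corollary 5.2

By Proposition 4.1, the two alternatives exclude each other. Suppose the first fails at $n=k$. Theorem 5.1(2), with $a=k$, shows that all members of $\mathcal R$ have type $(k,400Mk^9)$.

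Let $a$ be least such that a common type $(a,c)$ exists. The upper bound on $h$ is Proposition 4.1. Since the dimensions are unbounded, $h(n)\ge n$. This shows that $a\ge1$ and proves the lower bound when $a=1$. If $a\ge2$ and $h(n)<an-\binom{a-1}2=\theta(a-1,n)$ for some $n\ge a$, then Theorem 5.1(2) gives the common type $(a-1,400Mn^9)$. This contradicts the minimality of $a$. ∎

### C.5. Proof of Corollary 5.3

Extend $f$ by zero outside $\Omega$, and set $\rho(x,y)=(0,f(x))$ on $\mathbb R^d\oplus\mathbb R^{d'}$. The hull of $U$ is $U+\operatorname{span}\rho(U)$, so
$$h_\rho(k)<k+(r+1)k-\binom{r+1}2=\theta(r+1,k).$$
Let $\Omega_0\subseteq\Omega$ be nonempty and open. By Theorem 5.1(1), $\rho$ has type $(r+1,400k^9)$ on some nonempty open product $X\times Y\subseteq\Omega_0\times\mathbb R^{d'}$. Let $C_0$ be the associated subspace, and let $\mathrm{Id},A_1,\dots,A_r$ lift a spanning set of the algebra.

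Fix $y_0\in Y$, and let $\pi$ be the projection to $\mathbb R^{d'}$. The conclusion holds on $X$ with
$$T_jx=\pi A_j(x,0),\qquad C=\pi C_0+\operatorname{span}\big(y_0,\ \pi A_1(0,y_0),\dots,\pi A_r(0,y_0)\big).$$
Since $\Omega_0$ was arbitrary, the union of such sets $X$ is dense in $\Omega$. ∎
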